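# HIDE-AND-SEEK WITH ARBITRARY LAYOUTS OF DIRECTIONAL SENSORS: A TIGHT DOUBLY LOGARITHMIC BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the zero-sum game in which a hider puts a treasure at one of $m$ known points of a square, and a searcher pays the distance that she travels to reach it. She may visit $s$ noiseless sensors, each of which reports on which side of a known line through itself the treasure lies. For every placement of points, sensors and lines, we show that the mixed value of this feedback game is within a factor $O(\log\log\min\{m,s\})$ of the largest value of a family of open-loop games, one for each cell of the line arrangement. The classical halving argument loses a logarithmic factor. For independent uniform points, we show that, with high probability and for all sensor layouts at once, having to travel to the sensors costs only a factor $1+\epsilon$ and an additive $O_\epsilon(\log\log m)$, compared with receiving all readings for free. Finally, we construct layouts that show both doubly logarithmic terms to be necessary.

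## 1. Introduction

A vehicle that collects measurements from stationary sensors pays for information with travel. Borri, Bopardikar, Hespanha and Di Benedetto [BBHD11] modeled this trade-off as a game of hide-and-seek with half-plane sensors. The measurements make the game dynamic, and its matrix has a column for each feedback policy. This paper determines how its value depends on the geometry, for an arbitrary layout of the sensors, up to a doubly logarithmic loss.

**Related Work.** For $m$ uniform points and $\lceil m/\ln^2 m\rceil$ regularly placed sensors, [BBHD11] gives an $O(\log m)$ bound on the expected length of a centroid heuristic. For a given geometry, it obtains security levels against an opponent who samples policies, using the method of [BBHPD10]. Neither result determines the order of the value.

The closest general results come from exact learning. The cost of identifying one of $m$ hypotheses lies between the cost of the most expensive certificate and $O(\log m)$ times that cost [Mos83], [Heg95], [HPRW96], [Han06]. The upper bound repeatedly discards a constant fraction of the hypotheses. The same scheme underlies the polylogarithmic approximation algorithms for identification with travel costs [GNR17], [LHL16]. If a half-plane hint is available at every point of the plane, a treasure at distance $D$ can be reached at cost $O(D)$ [BDPP20]. Other models with freely placed queries appear in [LK23] and [GGHHT25]. In our setting the useful sensors may stay far apart, however well the treasure has been localized.

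We borrow several techniques from computational geometry: locating a point relative to a line by searching within that line [Meg84], random sampling [CS89], [GW01], sampling with weights [Cla95], and recursion on a few random subproblems [Cha99].

**Contributions.** Throughout, the sensors are noiseless, each lies on its own line, the geometry is known, and the players may randomize. Let $V$ be the value of the game. To each cell of the line arrangement we attach an open-loop game, in which the searcher only has to reach the treasure or a sensor that separates it from that cell. Let $W$ be the largest value of these games. It is a randomized travel analogue of the certificate cost above, and the halving argument gives $W\le V=O(W\log m)$. We prove three results.

First, for every instance,
$$W\le V=O(W\log\log n),\qquad n:=\max\{16,\min\{m,s\}\}$$
(Theorem 5.1). The searcher may need order $\log n$ readings, but she can collect them with exponentially fewer long trips.

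Second, suppose that the candidate points are independent and uniform in the unit square. Let $V_0$ be the value when all readings are announced at the start, and let $A$ be the largest area of a cell. For fixed $\epsilon>0$, with high probability every layout satisfies
$$V_0=\Theta(1+A\sqrt m),\qquad V_0\le V\le(1+\epsilon)V_0+O_\epsilon(\log\log m)$$
(Theorem 5.2). Up to constants and the additive term, the quality of a sensor network is therefore described by the single number $A$.

Third, there are layouts with $\Theta(\sqrt m)$ sensors for which uniform candidates give $V_0\le W=O(1)$ and $V=\Omega(\log\log m)$ with high probability (Theorem 6.3). Hence neither $\log\log$ term can be reduced. If sensors may lie off their lines, the gap can be $\Omega(\log m/\log\log m)$ (Remark 6.4). The improvement over halving thus depends on the physical model of [BBHD11].

**Organization.** Section 2 defines the games and Section 3 collects tools. Section 4 constructs the search strategy. Section 5 derives the bounds on the value, and Section 6 proves that they are tight.

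## 2. Problem formulation

Let $\mathcal E=[-\frac12,\frac12]^2$, and let $\mathcal P\subset\mathcal E$ be a set of $m$ *candidates*. A *layout* consists of $s$ sensors. Sensor $i$ has a line $\ell_i=\{h_i=0\}$, with $h_i$ affine, and a position $p_i\in\ell_i\cap\mathcal E$. No candidate lies on a sensor line. The *cells* are the connected components of $\mathcal E\setminus\bigcup_i\ell_i$. Candidates and sensors are called *sites*.

The hider chooses $\theta\in\mathcal P$. The searcher starts at the origin and moves from site to site, choosing each move in the light of her observations. At sensor $i$ she obtains the *reading* $\operatorname{sgn}h_i(\theta)$. She pays the distance traveled until she reaches $\theta$. This is a finite zero-sum game, and $V$ denotes its value in mixed strategies. By the triangle inequality, allowing waypoints or repeated visits does not change $V$.

A *route* is a fixed ordering of the sites, followed from the origin. In the *open-loop game of a cell* $C$, the searcher chooses a route and the hider chooses $\theta\in\mathcal P$. The payoff is the distance traveled until the route reaches $\theta$ or a sensor whose line separates $\theta$ from $C$. Let $W_C$ be the mixed value of this game, and let $W=\max_CW_C$.

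Finally, let $V_0$ be the maximum, over the cells $C$ that contain a candidate, of the value of the game without sensors on $\mathcal P\cap C$. This is the value when all readings are free. Restricting the hider to $C$ in the open-loop game shows that $V_0\le W$.

We write $|Q|$ for the area of $Q$, and put
$$n=\max\{16,\min\{m,s\}\},\qquad L=\max\{2,\lceil\log_2(s+1)\rceil\}.$$
Implied constants are absolute unless a subscript indicates otherwise. "With high probability" means with probability tending to one as $m\to\infty$.

## 3. Preliminaries

### 3.1. Geometric preliminaries

We use the centerpoint theorem: for any $k$ points in the plane, there is a point of their convex hull such that every closed half-plane containing it contains at least $k/3$ of them. We also use the following bound.

**Lemma 3.1** ([BBHD11, Lemma 3.3]). *Any $k$ points of a convex polygon $Q\subset\mathcal E$ lie on a path of length $O(1+\sqrt{k|Q|})$.*

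The next lemma is a simple quantitative Helly statement, in the spirit of [BKP82].

**Lemma 3.2.** *Let $C$ be a closed convex polygon and $\kappa\ge32$ an integer. There are polygons $C^-\subset C\subset C^+$, where $C^-$ has at most $\kappa$ vertices and $C^+$ is cut out by at most $2\kappa$ of the sides of $C$, such that*
$$|C^-|\ge(1-4\pi/\kappa)^2|C|,\qquad |C^+|\le(1+6\pi/\kappa)^2|C|.$$

*Proof of Lemma 3.2.* By John's theorem, after an affine map the support function $\sigma$ of $C$ satisfies $1\le\sigma\le2$ on unit vectors. Take $\kappa$ equally spaced unit vectors $u_j$, and vertices $v_j$ of $C$ with $u_j\cdot v_j=\sigma(u_j)$. Let $C^-$ be the convex hull of the $v_j$, and let $C^+$ be cut out by the sides incident to them.

Every $z\in C^+$ satisfies $u_j\cdot z\le\sigma(u_j)$ for all $j$, so $\|z\|\le4$. Every unit vector $u$ is within $\pi/\kappa$ of some $u_j$, and $\sigma$ is $2$-Lipschitz. Hence $u\cdot z\le\sigma(u)+6\pi/\kappa$ and $u\cdot v_j\ge\sigma(u)-4\pi/\kappa$. It follows that $(1-4\pi/\kappa)C\subset C^-$ and $C^+\subset(1+6\pi/\kappa)C$. $\square$

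### 3.2. Randomized sampling

We need two instances of the sampling argument of [CS89], [GW01].

**Lemma 3.3.** *(a) If $I_1,\dots,I_{r+1}$ are independent, identically distributed intervals, possibly empty, then*
$$\mathbb P(I_1\cap\dots\cap I_r\not\subset I_{r+1})\le 2/(r+1).$$

*(b) Let $D_1,\dots,D_8$ be independent, identically distributed open convex polygons that contain a point $\theta\in\operatorname{int}\mathcal E$. For $S\subset\{1,\dots,8\}$, cut $\operatorname{int}\mathcal E\cap\bigcap_{i\in S}D_i$ by the vertical lines through its vertices. Assume that these lines miss $\theta$, and let $\Delta(S)$ be the piece that contains $\theta$. Then*
$$\mathbb P\big(\Delta(\{1,\dots,7\})\subset D_8\big)\ge 1/2.$$

*Proof of Lemma 3.3.* (a) The intersection of all the intervals equals the intersection of two of them. So there are at most two indices whose removal changes it. The claim follows by symmetry.

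(b) The trapezoid $\Delta(\{1,\dots,8\})$ is determined by at most four half-planes: one for its top, one for its bottom, and, for each wall, one that creates a vertex there. Choose a polygon supplying each of these half-planes. Removing any other polygon leaves the trapezoid unchanged. By symmetry, removing $D_8$ leaves it unchanged with probability at least $4/8$. $\square$

### 3.3. Uniformly distributed candidates

**Lemma 3.4.** *Let the candidates be independent and uniform in $\mathcal E$, and fix $\kappa$. The following hold with high probability.*

*(a) If $Q\subset\mathcal E$ is a convex polygon with at most $2\kappa+4$ sides, or a difference of two such polygons, then*
$$\tfrac12m|Q|-O_\kappa(\log m)\le\#(\mathcal P\cap Q)\le2m|Q|+O_\kappa(\log m).$$

*(b) For all $\lambda$, every path of length $\lambda$ contains at most $10\lambda\sqrt m+\ln m+1$ candidates.*

*Proof of Lemma 3.4.* The sets in (a) have VC dimension $O_\kappa(1)$, so (a) is the relative deviation inequality of Vapnik and Chervonenkis [BBL05, Theorem 5.1].

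For (b), the set $\{(z_1,\dots,z_k)\in(\mathbb R^2)^k:\sum\|z_i\|\le t\}$ has volume $(2\pi)^kt^{2k}/(2k)!$. The expected number of sequences of $k+1$ distinct candidates with total length at most $k/(10\sqrt m)$ is therefore at most $m(2\pi e^2/400)^k\le m8^{-k}$. The sum over $k\ge\ln m$ tends to zero. $\square$

## 4. The Sample-and-Refine strategy

The strategy calls a subroutine that will be chosen in Section 5. A *probe* of a cell $C$ is any procedure that either *halts* the strategy, or returns a sensor whose line separates $C$ from $\theta$, together with its reading. A probe of the cell of $\theta$ must halt. Our aim is to force a halt with few probes and little other travel. In this section, "travel" excludes travel inside probes.

Let $\mathcal R$ denote the set of points of $\mathcal E$ consistent with all readings so far. It is convex and contains the cell of $\theta$.

All deterministic choices below are made by fixed rules, so only countably many auxiliary lines can ever be constructed. The readings and the admissible outcomes of probes depend only on the cell of $\theta$. In the analysis we may therefore replace $\theta$ by an interior point of its cell that lies on no auxiliary line.

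### 4.1. Searching along curves

Let $\gamma$ be a continuous curve defined on an interval $J$. Let $G$ be a set of sensors such that $h_i\circ\gamma$ is strictly monotone or constant for each $i\in G$. The parameters consistent with one reading form an initial or a final segment of $J$. The parameters consistent with several readings therefore form an interval $I$, which is determined by at most two of them. It may be empty, since $\theta$ need not lie on $\gamma$.

We say that the readings *settle* $G$ if no line of $G$ meets $\gamma(I)$. Binary search settles $G$ with at most $L$ readings: among the lines that still meet $\gamma(I)$, read one that contains the curve if there is one, and otherwise one with median crossing parameter.

**Lemma 4.1.** *The searcher can settle $G$ with expected travel $O(1)$.*

*Proof of Lemma 4.1.* Suppose that $G$ lies in a square of side $\rho$. We show that expected travel $120\rho$ suffices, starting and ending at its center. This is clear if all the sensors share one position.

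Otherwise, divide the square into $128^2=2^{14}$ subsquares and partition $G$ accordingly. We use induction on the number of such subdivisions needed to separate all distinct positions. Start with $I=J$, and call a subsquare *active* if one of its lines meets $\gamma(I)$. In each round, draw three active subsquares independently and uniformly. Settle each one recursively on the whole of $J$, ignoring all other readings. Then intersect $I$ with the three resulting intervals.

By Lemma 3.3(a), a fourth such draw would produce an interval containing the new $I$ with probability at least $1/2$. In that case its subsquare is no longer active. So each round at least halves the expected number of active subsquares, and the expected number of rounds is at most $\sum_{t\ge0}\min\{1,2^{14-t}\}=16$. The expected travel is at most
$$48\big(\sqrt2\rho+120\rho/128\big)\le120\rho.\qquad\square$$

**Lemma 4.2** (Line query). *Given any line in the plane, with expected travel $O(1)$ and at most one probe, the searcher either halts or learns on which side of it $\theta$ lies.*

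*Proof of Lemma 4.2.* Settle all sensors along the intersection of the line with $\mathcal E$. What remains of this segment is empty or lies in one cell. In the second case, probe that cell. Unless the probe halts, the convex set $\mathcal R$ now misses the line. $\square$

Many segments can be excluded for the price of one when the relevant sensors lie in a thin strip.

**Lemma 4.3** (Simultaneous exclusion). *Let $0<w\le1$, and let $Z$ be a union of $q$ segments, with or without their endpoints. Suppose that all sensors whose lines meet $\operatorname{conv}Z$ lie in a strip of width $10w$. With expected travel $O(1+qL\sqrt w)$ and at most one probe, the searcher either halts or achieves $\mathcal R\cap Z=\emptyset$.*

*Proof of Lemma 4.3.* We may assume that $Z\subset\mathcal E$. Divide the part of the strip in $\mathcal E$ into $k=\lceil1/w\rceil$ consecutive blocks of diameter $O(w)$. A sweep through the blocks in order costs $O(1)$, plus $O(w)$ for each reading. We make three sweeps.

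For each segment, draw $\lceil\sqrt k\rceil$ blocks independently and uniformly. In the first sweep, settle each drawn block along the whole of that segment by binary search. For each segment, intersect the resulting intervals. By Lemma 3.3(a), the expected number of blocks with a line meeting the remaining piece is at most $2\sqrt k$. Settle those blocks in the second sweep. The two sweeps take $O(qL\sqrt k)$ readings in expectation.

Each nonempty remaining piece now lies in a single cell. At most $q-1$ sensors suffice to separate these cells pairwise, since they can be chosen so that each one splits a class of cells not yet separated. Their lines meet $\operatorname{conv}Z$, so a third sweep reads them all. At most one of the cells remains consistent with the readings. If one does, probe it. $\square$

### 4.2. Refining one group of sensors

Divide $\mathcal E$ into $L^2$ squares of side $1/L$. Split the sensors of each square into two *groups*, according to whether the slope of their line lies in $[-1,1]$. After exchanging the coordinates if necessary, every line of a group has the form $y=ax+b$ with $|a|,|b|\le1$.

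The *spread* of a subset of a group is the $\ell_\infty$-diameter of its set of pairs $(a,b)$. It is at most $2$. Define
$$\psi(w)=\begin{cases}w/2,&L^{-4}<w\le2,\\ w^{5/4},&2^{-4L}<w\le L^{-4},\\ 0,&0<w\le2^{-4L}.\end{cases}$$

The next lemma is the main step. Sensors of small spread lie in a thin strip, so many of them can be read cheaply, and this makes the spread much smaller still.

**Lemma 4.4** (Refine). *Let $H$ be a nonempty subset of a group, with spread at most $w\in(0,2]$. There is a random set $D\ni\theta$, determined by $H$, $w$, $\theta$ and fresh coin tosses, with the following properties.*

1. *$D$ is an intersection of at most ten open half-planes.*
2. *The lines of $H$ that meet $D$ have spread at most $\psi(w)$. If $\psi(w)=0$, there are no such lines.*
3. *With expected travel $O(1)$ and $O(1)$ probes, the searcher either halts or finds $D$.*

*Proof of Lemma 4.4.* Apply a shear $(x,y)\mapsto(x,y-a_0x-b_0)$ that takes one line of $H$ to the $x$-axis. It changes lengths by a factor of at most two. Now $|a|,|b|\le w$ for all lines of $H$.

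Query the lines $y=\pm3w$. If $\theta$ is not between them, let $D$ be the half-strip $\{|x|<1,\ \pm y>3w\}$ that contains $\theta$. No line of $H$ meets it. From now on, assume that $\theta\in\Omega:=(-1,1)\times(-3w,3w)$. Call the pieces into which $H$ cuts $\Omega$ *faces*.

*Step 1: an outline of a face.* A face has the form
$$K=\{\alpha<x<\beta,\ g(x)<y<f(x)\}.$$
Here $f$ is the minimum of $3w$ and the lines of $H$ above $K$, and $g$ is the maximum of $-3w$ and the lines of $H$ below $K$. The interval $(\alpha,\beta)$ is the part of $(-1,1)$ on which $g<f$. The step function $\varphi=g'-f'$ is nondecreasing, with values in $[-2w,2w]$.

Put $\eta=\psi(w)/4$ and $x_0=\alpha$. Let $x_i$ be the first point of $(x_{i-1},\beta)$ with $\varphi(x_i+)>\varphi(x_{i-1}+)+\eta$, or $\beta$ if there is none. This gives $\alpha=x_0<\dots<x_q=\beta$. On each interval $(x_{i-1},x_i)$, both $f'$ and $g'$ vary by at most $\eta$.

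We always have $q\le s+1\le2^L$, and $q\le1+4w/\eta$ when $\eta>0$. The definition of $\psi$ therefore gives
$$q\le33\ \text{ if }w>L^{-4},\qquad qL\sqrt w\le17Lw^{1/4}\le17\ \text{ if }w\le L^{-4}.\tag{4.1}$$

Let $t_i$ and $\tilde t_i$ be the affine functions that agree with $f$ just to the right of $x_{i-1}$ and just to the left of $x_i$, respectively. These lines, together with the corresponding lines for $g$, form the *outline* of $K$. Let $\Pi$ be the set of points of $\Omega$ that lie on the same side as $K$ of all these lines, of which there are at most $4q$.

*Step 2: finding a face with $\theta\in\Pi$.* Mark one point in each face. There are at most $(s+1)^2\le4^L$ marks. Choose a face $K$ whose closure contains a centerpoint of the marks, and read the sensors of $H$ in its outline. If all readings agree with $K$, stop. Otherwise, some reading separates $K$ from $\theta$. Delete the marks on the side of $K$, and repeat.

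Each repetition deletes at least a third of the marks, and never the mark of the face of $\theta$. So there are $O(L)$ repetitions.

The sensors of $H$ lie in a square of side $1/L$, so one repetition costs $O(q/L)$. They also lie on their lines, and hence satisfy $|y|\le2w$. Visiting them in order of abscissa therefore costs $O(1/L+qw)$. By (4.1), the total is $O(1)$ in both ranges of $w$. Fix the final face $K$, so that $\theta\in\Pi$.

*Step 3: the core and the pockets.* Let $\hat f$ and $\hat g$ be the piecewise linear interpolants of $f$ and $g$ at the points $x_i$. Then $g\le\hat g\le\hat f\le f$ on $[\alpha,\beta]$. The *core* $\{\alpha<x<\beta,\ \hat g<y<\hat f\}$ lies in $K$, so no line of $H$ meets it. The *upper pockets* are the disjoint, possibly empty, open triangles
$$U_i=\{x_{i-1}<x<x_i,\ \hat f(x)<y<\min(t_i(x),\tilde t_i(x))\}.$$
Lower pockets are defined symmetrically. If $\eta=0$, all pockets are empty.

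If $\alpha>-1$, the two outline lines at $\alpha$ cross there and force $x>\alpha$ on $\Pi$. The same holds at $\beta$, so $\Pi\subset\{\alpha<x<\beta\}$. On each line $x=x_i$, the set $\Pi$ lies below $f(x_i)=\hat f(x_i)$. Consequently,
$$\text{a convex subset of }\Pi\text{ lying above }\hat f\text{ is contained in a single }U_i.\tag{4.2}$$

We claim that the lines of $H$ meeting $U_i$ have spread at most $4\eta=\psi(w)$. Let $y=h(x)$ be such a line, with slope $a$. Lines below $K$ miss $U_i$, so $h\ge f$. If $a\ge t_i'$, then $h\ge t_i$ to the right of $x_{i-1}$. If $a\le\tilde t_i'$, then $h\ge\tilde t_i$ to the left of $x_i$. Both are impossible, so $0<t_i'-a<\eta$.

At the abscissa $x$ of a point where the line meets $U_i$, we have
$$0<t_i(x)-h(x)<t_i(x)-\hat f(x)\le2\eta.$$
Since $|x|<1$, this gives $-\eta<t_i(0)-h(0)<3\eta$, which proves the claim.

It remains to find a pocket containing $\theta$, or a subset of the core with at most ten sides containing $\theta$. If $w>L^{-4}$, query the lines $x=x_i$, and then the two lines that carry $\hat f$ and $\hat g$ over the slab of $\theta$. By (4.1), these are $O(1)$ queries, and they give a pocket or a trapezoid in the core.

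*Step 4: the case $w\le L^{-4}$.* Let $\Gamma$ be the graph of the concave function $\hat f$ over $(\alpha,\beta)$. We find either the upper pocket of $\theta$, or a polygon $D^+\ni\theta$ with at most five sides contained in $\{\alpha<x<\beta,\ y<\hat f\}$.

Call a sensor of the full layout *steep* if its line is vertical or has slope of absolute value greater than $w$. For a steep sensor, $h_i$ is strictly monotone along $\Gamma$. Settle all steep sensors along $\Gamma$ by Lemma 4.1, and let $\Gamma_I$ be the remaining open arc. Intersect the slab $\{\alpha<x<\beta\}$ with the at most two half-planes that determine this arc. The result is a convex set $B\ni\theta$ with $B\cap\Gamma=\Gamma_I$.

If $\Gamma_I$ is nonempty, query the *chord line* through its endpoints, and intersect $B$ with the side that contains $\theta$. There are two cases.

*Case 1: $\Gamma_I$ is empty, or $\theta$ is below the chord line.* By concavity, $B$ misses $\Gamma$. If $B$ is below $\Gamma$, take $D^+=B$. If it is above, apply (4.2) to $B\cap\Pi$.

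*Case 2: $\theta$ is above the chord line.* Let $Z$ be the union of $\Gamma_I$ and the open segments joining its left endpoint to its interior vertices. It consists of at most $2q$ segments.

For a steep sensor, $h_i$ has a constant nonzero sign on $\Gamma_I$, hence on $Z$ and on $\operatorname{conv}Z$. So every sensor line that meets $\operatorname{conv}Z$ has slope in $[-w,w]$, and therefore satisfies $|y|\le5w$ over $|x|\le1$. Its sensor lies in this strip. By Lemma 4.3 and (4.1), we can exclude $Z$ with expected travel $O(1)$ and one probe.

The convex set $\mathcal R\cap B\cap\Pi$ now misses both $Z$ and $\Gamma$. If it is above $\Gamma$, apply (4.2). Otherwise, it lies above the chord line and below $\Gamma$, and so, by concavity, in the interior of $\operatorname{conv}\Gamma_I$. The set $Z$ cuts this polygon into triangles, and one of them contains $\mathcal R\cap B\cap\Pi$. Take it as $D^+$.

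Treat $\hat g$ symmetrically, obtaining a lower pocket or a polygon $D^-$. Let $D$ be the pocket if one was found, and $D^+\cap D^-$ otherwise.

Finally, probes were used only to learn which side of a line, or which pocket or triangle, contains $\theta$. These answers are determined by $\theta$. Using the correct answers thus defines $D$, with properties 1 and 2, even when the actual run halts. $\square$

### 4.3. Refining all groups together

Refining the $2L^2$ groups one at a time would be too expensive. We show that refining seven suitably sampled groups makes progress on a constant fraction of them, by weight.

Put $w_0=2$ and $w_{j+1}=\psi(w_j)$, and let $j^*$ be the first index with $w_{j^*}\le2^{-4L}$. It takes $O(\log L)$ halvings to reach $L^{-4}$. After that, $\log(1/w_j)$ grows by a factor $5/4$ at each step. Hence $j^*=O(\log L)$.

Given a region $R$, let $H(G)$ be the set of sensors of the group $G$ whose lines meet $R$. If $H(G)$ is empty, $G$ has *weight* zero. Otherwise, its *level* is the largest $j\le j^*$ such that $H(G)$ has spread at most $w_j$, and its weight is $2^{-j}$.

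---

**Algorithm 1: Sample-and-Refine**

**Initialize:** $R:=\operatorname{int}\mathcal E$.

**While** some group has positive weight:

- Draw $G_1,\dots,G_7$ independently, with probabilities proportional to the weights.
- For each $i$, apply Lemma 4.4 to $H(G_i)$ with $w=w_j$, where $j$ is the level of $G_i$. Call the result $D_i$.
- Query the vertical lines through the vertices of $\operatorname{int}\mathcal E\cap D_1\cap\dots\cap D_7$, to find the trapezoid $\Delta$ containing $\theta$.
- Set $R:=R\cap\Delta$.

**end while**

Probe the cell that contains $R$.

---

**Proposition 4.5.** *For every $\theta$ and every choice of probes, Algorithm 1 halts almost surely, with expected travel $O(\log L)$ and $O(\log L)$ probes in expectation.*

*Proof of Proposition 4.5.* The polygon in each round has at most $74$ vertices. Conditionally on the past, a round therefore takes expected travel $O(1)$ and $O(1)$ probes. If the loop ends, no sensor line meets $R\ni\theta$, so the last probe halts.

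Let $\Phi$ be the total weight, set to zero after a halt. Weights never increase. Condition on the past, and imagine an eighth independent draw $G_8$, with polygon $D_8$. Lemma 4.4 defines $D_1,\dots,D_8$ whether or not the round halts, and they are independent and identically distributed.

By Lemma 3.3(b), $\Delta\subset D_8$ with probability at least $1/2$. In that event, replacing $R$ by $R\cap\Delta$ at least halves the weight of $G_8$. Since $G_8$ is drawn by weight, independently of $\Delta$, the groups whose weight is at least halved carry at least half of the total weight in expectation. Thus the new total $\Phi'$ satisfies $\mathbb E[\Phi']\le\frac34\Phi$.

Initially $\Phi\le2L^2$, and a nonzero $\Phi$ is at least $2^{-j^*}$. The probability of more than $t$ rounds is therefore at most $2L^22^{j^*}(3/4)^t$. The expected number of rounds is $O(j^*+\log L)=O(\log L)$. $\square$

We can now prove the main result of this section, which also covers layouts with far more sensors than candidates.

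**Theorem 4.6** (Localization). *For every instance, there is a randomized strategy that, for every $\theta\in\mathcal P$ and every choice of probes, halts almost surely, with expected travel $O(\log\log n)$ and $O(\log\log n)$ probes in expectation.*

*Proof of Theorem 4.6.* If $s\le m$, use Proposition 4.5. Otherwise, we simulate Algorithm 1 on a virtual layout with $O(m^5)$ sensors.

Divide $\mathcal E$ into $m^2$ equal closed squares, and assign each sensor to a square containing it. Since $h_i$ vanishes in that square, we can give the four corners $z$ signs $\sigma(z)\in\{\pm1\}$, not all equal, such that $\sigma(z)h_i(z)\ge0$. Scale $h_i$ so that $\sum_z\sigma(z)h_i(z)=1$. Put $\sigma(p)=\operatorname{sgn}h_i(p)$ for $p\in\mathcal P$. Sensors with the same square and the same signs form a *class*. Lines induce $O(m^2)$ partitions of $\mathcal P$, so there are $O(m^4)$ classes.

Fix a class. For small enough $\delta>0$, all its functions belong to the set of affine functions $h$ with
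$$\sum_z\sigma(z)h(z)=1,\qquad\sigma(z)h(z)\ge0\ \text{ for all corners }z,\qquad\sigma(p)h(p)\ge\delta\ \text{ for all }p\in\mathcal P.$$
This set is a bounded, possibly degenerate, polygon with at most $m+4$ vertices. Each vertex is a nonzero affine function that vanishes somewhere in the square. Place a virtual sensor with that function at such a point. For $\theta\in\mathcal P$, all real and virtual sensors of a class have the same reading.

To read a virtual sensor, go to its position. If all candidates consistent with the earlier readings give the same answer, that answer is known. Otherwise, make a detour of length at most $2\sqrt2/m$ to a real sensor of the class. Each detour eliminates a candidate, so the detours have total length $O(1)$.

To probe a virtual cell, choose a point $c$ in it that lies on no real line, and probe the real cell of $c$. Suppose that the probe returns a sensor $i$ separating $c$ from $\theta$. The function $h_i$ is a convex combination of the virtual functions of its class. All of them have the sign of $h_i$ at $\theta$, and at least one has the sign of $h_i$ at $c$. That virtual sensor separates the virtual cell from $\theta$, and its reading is known.

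Proposition 4.5, applied to the virtual layout, completes the proof. $\square$

## 5. The value of the matrix game

### 5.1. Arbitrary candidates

**Theorem 5.1** (Feedback versus open loop). *There is an absolute constant $c$ such that every instance of the game of Section 2 satisfies*
$$W\le V\le c\,W\log\log n.$$

*Proof of Theorem 5.1.* Fix a cell $C$. Run a pure policy as if every candidate were empty and every sensor gave the reading of $C$. If the history becomes impossible, complete the order of the sites arbitrarily. This defines a route.

Against a treasure $\theta$, the policy follows this route until it reaches $\theta$ or a sensor separating $\theta$ from $C$. So the payoff of the route in the open-loop game is at most the payoff of the policy. Applying this to an optimal mixed policy gives $W_C\le V$.

For the upper bound, note that every candidate is within distance $V_0\le W$ of the origin. The case $W=0$ is thus trivial. Otherwise, keep only the sensors in the square $\mathcal E'=\mathcal E\cap[-2W,2W]^2$, and apply Theorem 4.6 in $\mathcal E'$ after rescaling. The expected travel outside probes is $O(W\log\log n)$.

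To probe a cell $C'$ of this smaller layout, choose a cell $C$ of the original layout that meets $C'$. Go to the origin, draw a route from an optimal strategy in the open-loop game of $C$, and follow it for distance at most $2W$. Halt if the treasure is found. If a reading disagrees with $C$, return that sensor, which lies in $\mathcal E'$ and separates $C'$ from $\theta$. If neither happens, go back to the origin and repeat.

By Markov's inequality, each attempt succeeds with probability at least $1/2$. A probe therefore costs $O(W)$ in expectation, conditionally on the past. A halt occurs only at the treasure, and the bound follows. $\square$

### 5.2. Uniformly distributed candidates

For the random candidates of [BBHD11], the doubly logarithmic loss is additive.

**Theorem 5.2** (The price of visiting the sensors). *There is an absolute constant $c$, and for each $\epsilon>0$ a constant $c_\epsilon$, with the following property. Let the $m$ candidates be independent and uniform in $\mathcal E$. With high probability, every layout whose lines avoid the candidates, with largest cell area $A$, satisfies*
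$$c^{-1}(1+A\sqrt m)\le V_0\le W\le c\,(1+A\sqrt m)\tag{5.1}$$
*and*
$$V_0\le V\le(1+\epsilon)V_0+c_\epsilon\log\log m.\tag{5.2}$$
*The layout may have any number of sensors and may depend on the candidates.*

*Proof of Theorem 5.2.* We work on the event of Lemma 3.4, for $\kappa=32$ and for a larger $\kappa$ chosen below. We also assume that some candidate is at distance at least $1/2$ from the origin, so that $V_0\ge1/2$. These events do not involve the layout.

For a cell $C$, let $C^\pm$ be the polygons that Lemma 3.2 gives for its closure, with $C^+$ intersected with $\mathcal E$. Then $C^+$ is cut out of $\mathcal E$ by at most $2\kappa$ sensor lines, and $|C^+|\le3A$.

First take $\kappa=32$. Suppose that $A\sqrt m\ge1$, and let $C$ be a largest cell. Since $|C^-|\ge A/3$, this cell contains $k\ge mA/7$ candidates when $m$ is large. Let the hider choose uniformly among them. By Lemma 3.4(b), every route reaches at least half of them only after distance $(k/2-\ln m-1)/(10\sqrt m)$ or more. Thus $V_0=\Omega(A\sqrt m)$. Together with $V_0\ge1/2$, this gives the first inequality of (5.1).

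In the open-loop game of any cell $C$, the searcher can visit the at most $64$ sensors that define $C^+$, and then the $O(mA+\log m)$ candidates in $C^+$. By Lemma 3.1, this costs $O(1+A\sqrt m+\sqrt{A\log m})$. Uniformly in $A$,
$$\sqrt{A\log m}\le m^{-1/4}\sqrt{\log m}\,(1+A\sqrt m)=o(1+A\sqrt m).\tag{5.3}$$
This proves (5.1).

The first inequality of (5.2) follows from $V_0\le W\le V$. For the second, take $\kappa$ large. Probe a cell $C$ by reading the sensors that define $C^+$, and halt if they all agree with $C$. A probe costs $O(\kappa)$. By Theorem 4.6, after expected total distance $O(\kappa\log\log m)$ the searcher knows a cell $C$ with $\theta\in C^+$.

She then visits all candidates in $C^+\setminus C^-$. If she has not found the treasure, it lies in $C$. She returns to the origin and plays optimally in the game without sensors on $\mathcal P\cap C$, at expected cost at most $V_0$.

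The set $C^+\setminus C^-$ has area $O(A/\kappa)$, so it contains $O(mA/\kappa)+O_\kappa(\log m)$ candidates. By Lemma 3.1, (5.3) and (5.1), visiting them and returning costs
$$O(1)+O(\kappa^{-1/2})A\sqrt m+O_\kappa\big(\sqrt{A\log m}\big)\le O(1)+\epsilon V_0,$$
provided that $\kappa$ is large in terms of $\epsilon$ and $m$ is large. $\square$

## 6. A matching lower bound

We now construct a layout whose cells are all small, but in which the searcher must cross the square $\Omega(\log\log m)$ times. Throughout this section, $m$ is large,
$$N=\lfloor\tfrac1{18}\log_2m\rfloor,\qquad\delta=m^{-1/2}.$$

### 6.1. The lines

For $a<b$, the *chord* $\langle a,b\rangle$ of the parabola $y=x^2$ is the whole line $y=(a+b)x-ab$. The *cap* of $[a,b]$ is the open set $\{x^2<y<(a+b)x-ab\}$, which has area $(b-a)^3/6$. Every increasing affine change of $x$ extends to an affine map of the plane that preserves the parabola.

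Build a binary tree of intervals $J_v$, indexed by the binary words $v$ of length at most $N$. The root interval is $[-\frac18,\frac18]$. When $J_v$ is normalized to $[-1,1]$, its children are $[-\frac12,-\frac14]$ and $[\frac14,\frac12]$. Intervals at depth $j$ have length $8^{-j}/4$, so each of the $2^N$ leaf caps has area $\Theta(\delta)$.

In the same normalization, each internal node *owns* five families of chords:
$$\langle-u,u\rangle,\ \langle\tfrac14,u\rangle,\ \langle-u,-\tfrac14\rangle\quad(\tfrac12\le u\le1),\qquad\langle u,1\rangle,\ \langle-1,u\rangle\quad(|u|\le\tfrac14).$$
There are also two families of *filler* lines: the horizontal lines $y=u$ with $\frac1{64}\le u\le\frac12$, and the tangents to the parabola at abscissae $|u|\le2$.

From each family, keep both extreme members and members at parameter spacing $\delta$, measured in the original coordinates. Add, as fillers, the tangents at the endpoints of every leaf interval. Discard the lines that miss $\mathcal E$. A node at depth $j$ contributes $O(1+8^{-j}/\delta)$ lines, so $s=\Theta(\sqrt m)$.

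On the parabola, $y-(a+b)x+ab=(x-a)(x-b)$. No chord of $v$ has an endpoint in the interior of a child interval. For a treasure in a leaf cap, this has the following consequences.

- If $v$ is an ancestor of the leaf, the readings of $v$ depend only on which child of $v$ leads to the leaf.
- If $v$ is not an ancestor, all readings of $v$ are "above".
- The filler readings do not depend on the leaf.

In particular, each leaf cap lies in a single cell.

**Lemma 6.1.** *Every cell has area $O(\delta)$.*

*Proof of Lemma 6.1.* The cell of a leaf cap lies in the triangle formed by its chord and its two end tangents. This triangle has $3/2$ times the area of the cap.

We claim that every point $(x,y)\in\mathcal E$ outside the leaf caps lies on a line of one of the continuous families. If $y\le x^2$, it lies on a tangent. If $y>x^2$ and it is outside the root cap, it lies on a horizontal filler.

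Otherwise, it lies in the cap of some internal node but in neither child cap. Normalize this node. If $y\ge\frac14$, the point lies on a chord $\langle-u,u\rangle$. If $y<\frac14$, assume by symmetry that $x\ge0$. The point is then on or above $\langle\frac14,\frac12\rangle$ and below $\langle-\frac14,1\rangle$. The families $\langle\frac14,u\rangle$ and $\langle u,1\rangle$ join these two chords continuously, which proves the claim.

Every point of a cell that contains no leaf cap is therefore within $O(\delta)$ of a line of the discretized families. Such a cell has inradius $O(\delta)$. The area of a convex set is at most its inradius times its perimeter, and here the perimeter is at most $4$. $\square$

### 6.2. The sensors

Put $d_t=8^t\lceil\sqrt N\rceil$ for $t\ge0$. *Epoch* $t$ consists of the depths $j$ with $d_t\le j<d_{t+1}$. For an internal node $v=v_1\cdots v_j$, place each of its sensors on its line at the abscissa
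$$X_v=\pm\tfrac14\,(1+0.v_jv_{j-1}\cdots v_1),$$
where the fraction is binary. The sign is $(-1)^t$ in epoch $t$, and is positive at depths less than $d_0$. These points lie in $\mathcal E$. Place each filler sensor anywhere on its line in $\mathcal E$.

**Lemma 6.2.** *A path of length $\lambda\ge1$ visits sensors of $O(\lambda2^{3j/4})$ nodes of depth $j$.*

*Proof of Lemma 6.2.* Let $i=\lfloor j/4\rfloor$ and $r=8^{-i}$. Cover the path by $O(\lambda/r)$ discs of radius $r$. By symmetry, suppose that the abscissae at depth $j$ are positive.

A sensor $(X,Y)$ on the chord $\langle a,b\rangle$ satisfies $X^2-Y=(X-a)(X-b)\ge1/64$. Hence the function $X-\sqrt{X^2-Y}$ is $O(1)$-Lipschitz on these sensors, and its value lies in $[a,b]$. The intervals of depth $i$ are disjoint and have length $r/4$. So the nodes of depth $j$ with a sensor in a given disc have $O(1)$ different ancestors at depth $i$.

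For each such ancestor, the abscissae of its descendants at depth $j$ form an arithmetic progression with step $2^{-(j-i)}/4\le r$. Only $O(r2^{j-i})$ of these nodes can have a sensor in the disc. The total is $O(\lambda2^{j-i})=O(\lambda2^{3j/4})$. $\square$

**Theorem 6.3** (Tightness). *For this layout of $\Theta(\sqrt m)$ sensors and $m$ independent uniform candidates, with high probability*
$$V_0\le W=O(1)\qquad\text{and}\qquad V=\Theta(\log\log m).$$

*Proof of Theorem 6.3.* The upper bounds follow from Lemma 6.1 and Theorem 5.2.

With high probability, Lemma 3.4(b) holds and, by Chernoff's bound, every leaf cap contains $\Omega(\sqrt m)$ candidates. Fix such a candidate set. The hider chooses a leaf uniformly, and then a candidate uniformly in its cap. Fix any pure policy of the searcher. Let $T$ be the largest integer with $d_{T+1}\le N$, so that $T=\Theta(\log\log m)$.

Say that a sensor is *on the branch* if its owner is an ancestor of the chosen leaf. For $0\le t\le T$, let $\tau_t$ be the distance traveled when the searcher first reaches either the treasure or a sensor on the branch at depth at least $d_t$. Let $F_t$ be the event that $\tau_t\le T$ and the site then reached is the treasure or has depth at least $d_{t+1}$. On this event, the searcher skips epoch $t$.

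Condition on the ancestor of the leaf at depth $d_t$. All observations before $\tau_t$ are then determined, so up to $\tau_t$ the searcher follows a fixed path. Consider the part of this path of length at most $T$. A given node of depth $j\ge d_t$ is an ancestor of the leaf with conditional probability at most $2^{d_t-j}$. A given candidate is the treasure with conditional probability $O(2^{d_t-N}/\sqrt m)$. By Lemmas 6.2 and 3.4(b), and since $N\ge d_{t+1}=8d_t$,
$$\mathbb P(F_t)\le O(T)\sum_{j\ge8d_t}2^{d_t-j/4}+O(T)\,2^{d_t-N}=O(T2^{-d_t}).$$
Hence $\mathbb P(\bigcup_tF_t)=O(T^22^{-\sqrt N})=o(1)$.

Suppose that no $F_t$ occurs. Either the search is longer than $T$, or the searcher stands at sensors of epochs $0,1,\dots,T$ at the distances $\tau_0\le\tau_1\le\dots\le\tau_T$. Sensors of consecutive epochs are at least $1/2$ apart. In both cases she travels at least $T/2$. Therefore $V\ge(1-o(1))T/2$. $\square$

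*Remark* 6.4 (Sensors off their lines). The assumption $p_i\in\ell_i$ is essential in Theorems 5.1 and 5.2. Keep the same lines, and use epochs $d_t=t\lceil6\log_2N\rceil$, so that $T=\Theta(N/\log N)$. Put all sensors of $v$ at the point
$$\big(\pm\tfrac14(1+0.v_jv_{j-2}\cdots),\ \tfrac14(0.v_{j-1}v_{j-3}\cdots)\big),$$
with the sign again alternating between epochs.

The descendants $k$ levels below a given node now have $\Omega(2^{-k/2})$-separated positions. A path of length $T$ visits a fraction $O(T2^{-k/2})$ of them. The preceding proof gives $\mathbb P(F_t)=O(TN^{-3})$, and hence $V=\Omega(\log m/\log\log m)$. Still $W=O(1)$, because the proof of (5.1) does not use the assumption.

## 7. Conclusions and Future Directions

For noiseless sensors that lie on their own lines, the value of hide-and-seek is determined by open-loop games up to a factor $O(\log\log n)$, whatever the geometry. For uniform candidates, the cost of collecting the readings is an arbitrarily small fraction of the value with free readings, plus a doubly logarithmic term. Both doubly logarithmic terms are optimal in the worst case.

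Theorem 5.1 bounds the value but does not give an efficient way to compute it, since the open-loop games still contain routing problems. It would be useful to know how well they can be approximated in polynomial time. Our arguments also rely on exact readings, and we do not know whether the doubly logarithmic bound survives a constant fraction of permanently faulty sensors.
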